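\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Bessel processes on the interparticle scale]{A dimension-free functional central limit theorem on the interparticle scale for Bessel processes of type A}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(X_{t,k})_{t\ge0}$ be the Bessel process of type $A_{N-1}$, i.e., Dyson's Brownian motion with $\beta=2k$, started in $\sqrt k\,x$. For fixed $N$ and $x$ in the interior of the Weyl chamber, Voit and Woerner showed that $X_{t,k}-\sqrt k\,\phi(t,x)$ tends to a Gaussian process $W_t$ as $k\to\infty$, where $\phi$ solves the frozen ODE. We prove that the $L^p$-norm of $X^i_{t,k}-\sqrt k\,\phi_i(t,x)-W^i_t$ is at most $C/\sqrt k$ times the distance from $\phi_i(t,x)$ to its nearest neighbour. The constant depends only on $p<\infty$ and on a positive lower bound for $k$. The dimension, the time, the particle, and the starting point in the closed chamber are arbitrary. The bound holds uniformly on time intervals of the corresponding length. We also find the covariance matrix of $W_t$ in closed form for every starting point. Consequently, single particles are asymptotically normal for $k\to\infty$, uniformly in all other parameters. Under an explicit bulk condition, we obtain asymptotic normality for fixed $k$ as well.
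\end{abstract}

\maketitle

\section{Introduction}

Bessel processes of type $A_{N-1}$ describe $N$ Brownian particles on the line with a repulsion of Calogero-Moser-Sutherland type. Their state space is the closed Weyl chamber
$$C_N^A:=\{x\in\mathbb R^N:\ x_1\ge\ldots\ge x_N\},\qquad N\ge2.$$
For a multiplicity $k>0$, a point $x\in C_N^A$, and an $N$-dimensional Brownian motion $B$, the process is given by
\begin{equation}\label{SDE}
dX_{t,k}=dB_t+kH(X_{t,k})\,dt,\quad X_{0,k}=\sqrt k\,x,\qquad H_i(y):=\sum_{l\ne i}\frac1{y_i-y_l}.
\end{equation}
By C\'epa and L\'epingle \cite{CL}, this equation has a unique strong solution in $C_N^A$, the drift is a.s.\ locally integrable, and the times spent on the boundary form a Lebesgue null set. Apart from standard stochastic calculus, our proofs need no other result. In random matrix theory, $X_{t,k}$ is Dyson's Brownian motion with $\beta=2k$. For $\beta=1,2,4$ it is the spectrum of a fixed matrix plus a Gaussian matrix.

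Let $\phi(t,x)$ solve the frozen equation $\dot\phi=H(\phi)$ with start in $x$, and let $W$ solve the linearization of (\ref{SDE}) along $\phi$, with the same noise $B$. For fixed $N$ and interior $x$, Andraus and Voit \cite{AV} proved that $X_{t,k}/\sqrt k\to\phi(t,x)$ for $k\to\infty$. Voit and Woerner \cite{VW} then showed that
\begin{equation}\label{VW}
X_{t,k}=\sqrt k\,\phi(t,x)+W_t+O(1/\sqrt k)
\end{equation}
a.s., locally uniformly in $t$. Further results for fixed $N$ are given in \cite{DE, V, NTW}. The constant in (\ref{VW}) comes from Gronwall's lemma. It is exponential in the inverse square of the smallest gap, and so (\ref{VW}) says little about large systems. For $x=0$, the edge limit of $W$ for $N\to\infty$ was found in \cite{AHV, GK}, with $k\to\infty$ taken first. Gorin and Kleptsyn \cite{GK} also report that in simulations the expansion around $\beta=\infty$ is accurate even for $\beta=1$.

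The purpose of this paper is to show that (\ref{VW}) describes large systems as well, particle by particle and at every temperature. We prove that
\begin{equation}\label{intro-main}
\bigl\|X^i_{t,k}-\sqrt k\,\phi_i(t,x)-W^i_t\bigr\|_{L^p}\le\frac{C(p,k_0)}{\sqrt k}\,\min_{l\ne i}|\phi_i(t,x)-\phi_l(t,x)|
\end{equation}
for all $k\ge k_0>0$, $1\le p<\infty$, $t>0$, $x\in C_N^A$, and all $N$ and $i$. Theorem \ref{main} is a sharper and functional version. Measured in the local spacing of $\sqrt k\phi$, the error is thus $O(1/k)$. There is no assumption on $x$, so the same inequality applies in the bulk, at edges, at cusps, to outliers, and in all transitions between these. We also compute the covariance of $W_t$, which was done in \cite{VW} for multiples of the vector of Hermite zeros. In particular,
$$\operatorname{Var}W^i_t=\int_0^\infty e^{-v/t}\prod_{l\ne i}\Bigl(1-\frac v{(\phi_i(t,x)-\phi_l(t,x))^2}\Bigr)\,dv .$$

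For fixed $k$ and large $N$, the closest results known to us compare the particles with the quantiles of a free convolution. For $\beta\ge1$ and general starting points, Huang and Landon \cite{HL} locate each particle up to a power of $\log N$ quantiles; see also \cite[Proposition 2.9]{AH}. Aggarwal and Huang \cite{AH} treat the edge, with a logarithmic loss, under a square root lower bound on the initial density. Without an assumption on the edges, macroscopic confinement is proved in \cite{HX}. These estimates hold for all particles at once and with very high probability. In contrast, (\ref{intro-main}) is a moment bound for each particle. It has no logarithmic loss, it identifies the fluctuation as a linear functional of $B$, and its rate in $k$ is optimal. For equilibrium $\beta$-ensembles, optimal local laws and Gaussian fluctuations of bulk particles are proved in \cite{BMP}, extending \cite{G}. Strong Gaussian approximations of the characteristic polynomial for $x=0$ were derived from the tridiagonal model in \cite{LP}.

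Our proof interpolates between the stochastic and the frozen flow, a standard device (see e.g.\ \cite{DS}). This reduces the problem to estimates for the Jacobian of $\phi$. The Jacobian is the transition matrix of a random walk on the particles \cite{GK, W}, which converges macroscopically to Biane's free Markov process \cite{B, W}. For regular data, the analogous random kernel was homogenized in \cite{BEYY, LSY}. We need local estimates without any regularity. They come from two facts that seem to be new: each entry of the Jacobian solves a scalar linear ODE along a single particle, and a Fisher information of each row obeys a monotonicity formula.

The paper is arranged as follows. Section 2 states the main theorem. Section 3 contains the deterministic estimates, and Section 4 the proof of the theorem. In Section 5 we compute the covariances and derive a central limit theorem for fixed $k$. Section 6 adds a linear drift. The root systems $B_N$ and $D_N$ are not treated here.

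\section{The functional central limit theorem for the root system $A_{N-1}$}

We first recall the description of $\phi$ by the backward heat flow; cf.\ \cite{CSV, NTW}. For $x\in\mathbb R^N$ and $t\ge0$ put
$$P(z):=e^{-t\partial_z^2/2}\prod_m(z-x_m),\qquad Q_j(z):=e^{-t\partial_z^2/2}\prod_{m\ne j}(z-x_m).$$
Since $e^{-t\partial_z^2/2}z=(z-t\partial_z)e^{-t\partial_z^2/2}$, we have
\begin{equation}\label{PQ}
P=(z-x_j)Q_j-tQ_j',\qquad P'=\sum_jQ_j,\qquad \partial_{x_j}P=-Q_j.
\end{equation}
Let $t>0$. If $Q_j$ has simple real zeros $q_1,\ldots,q_{N-1}$, then
\begin{equation}\label{secular}
\frac{P(z)}{Q_j(z)}=z-x_j-t\sum_m\frac1{z-q_m}
\end{equation}
increases from $-\infty$ to $\infty$ on each of the $N$ complementary intervals. By induction, $P$ has simple real zeros $\phi_1(t,x)>\ldots>\phi_N(t,x)$. The map $\phi$ is smooth on $]0,\infty[\times\mathbb R^N$ and continuous up to $t=0$. The equation $\partial_tP=-P''/2$ gives $\dot\phi=H(\phi)$, and we have $\phi(t+s,x)=\phi(t,\phi(s,x))$.

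Let $U_{ij}(t,x):=\partial_{x_j}\phi_i(t,x)$, with rows $U_i=\nabla\phi_i$, and let $\Lambda_i:=\Delta\phi_i$. Here $\nabla$ and $\Delta$ always act on $x$. Then $\dot U=A(\phi)U$, where
$$A(y)_{il}:=(y_i-y_l)^{-2}\quad(i\ne l),\qquad A(y)_{ii}:=-\sum_{l\ne i}A(y)_{il}.$$
The entries of $U$ lie in $]0,1]$ by Lemma \ref{exact} below. We define
\begin{equation}\label{W}
W_t:=\int_0^tU(t-s,\phi(s,x))\,dB_s
\end{equation}
and denote its covariance matrix by $\Sigma_t$. For interior $x$, this is the Gaussian process of \cite{VW}, that is, the solution of $dW_t=dB_t+A(\phi(t,x))W_t\,dt$ with $W_0=0$. For boundary points we take the continuous version, whose existence is part of the proof below. The local length scale of particle $i$ is
$$\ell_i(t,x):=\Bigl(\frac1t+\sum_{l\ne i}\frac1{(\phi_i(t,x)-\phi_l(t,x))^2}\Bigr)^{-1/2}.$$
It is at most $\sqrt t$, and at most the distance from $\phi_i(t,x)$ to its nearest neighbour. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$.

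\begin{theorem}\label{main}
Let $k_0>0$ and $1\le p<\infty$. There is a constant $C=C(p,k_0)$ such that for all $N\ge2$, $k\ge k_0$, $x\in C_N^A$, $i\in\{1,\ldots,N\}$, $t>0$, and all compact intervals $I\subset[0,\infty[$ with $t\in I$,
$$\Bigl\|\sup_{s\in I}\bigl|X^i_{s,k}-\sqrt k\,\phi_i(s,x)-W^i_s\bigr|\Bigr\|_p\le\frac C{\sqrt k}\Bigl(\ell_i(t,x)+\sqrt{|I|}\Bigr).$$
\end{theorem}

The case $I=\{t\}$ gives (\ref{intro-main}). Together with the bound $\Sigma_t^{ii}\ge\ell_i^2/14$ of Theorem \ref{cov}, it also gives the following.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, with a new constant $C=C(p,k_0)$,
$$\bigl|\mathbb EX^i_{t,k}-\sqrt k\,\phi_i(t,x)\bigr|+\Bigl|\sqrt{\operatorname{Var}X^i_{t,k}}-\sqrt{\Sigma_t^{ii}}\Bigr|\le C\,\ell_i(t,x)/\sqrt k .$$
Moreover, the law of $(X^i_{t,k}-\sqrt k\,\phi_i(t,x))/\sqrt{\Sigma_t^{ii}}$ is within $C/\sqrt k$ of the standard normal law in the $p$-Wasserstein distance.
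\end{corollary}

\begin{remark}
\begin{enumerate}
\item[(1)] The rate $1/\sqrt k$ cannot be improved. For $N=2$ and $x=0$ we have $\phi_1=\sqrt t$, and $(X^1-X^2)/\sqrt2$ is a Bessel process of dimension $2k+1$. Hence
$$\mathbb EX^1_{t,k}=\sqrt t\,\frac{\Gamma(k+1)}{\Gamma(k+1/2)}=\sqrt t\Bigl(\sqrt k+\frac1{8\sqrt k}+O(k^{-3/2})\Bigr).$$
\item[(2)] For $I=[0,t]$ the bound is at most $2C\sqrt{t/k}$. This is a dimension-free counterpart of \cite[Theorem 2.2]{VW}. It holds in $L^p$ for each $k$, whereas \cite{VW} gives an almost sure bound simultaneously in $k$.
\item[(3)] For $x=0$ and fixed $i$, the spacing of the Hermite zeros gives $\ell_i=O(\sqrt t\,N^{-1/6})$. Thus the iterated edge limit of Dyson's Brownian motion in \cite[Theorem 1.2]{GK} may be replaced by any joint limit $N,\beta\to\infty$, as expected in \cite[Remark 1.3]{GK}.
\end{enumerate}
\end{remark}

\section{Estimates for the frozen flow}

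In this section $\lesssim$ means an inequality up to an absolute constant. We fix $i$ and $x\in C_N^A$, and a dot denotes $\partial_t$. For $t>0$ all quantities are continuous in $x$, so in the proofs we may take $x$ in the interior. Put $T_{m,i}(y):=\sum_{l\ne i}(y_i-y_l)^{-m}$. We abbreviate $H:=H_i(\phi(t,x))$, $T_m:=T_{m,i}(\phi(t,x))$, and
$$a:=\ell_i^{-2}=T_2+1/t,\qquad M=M_i(t,x):=ta=1+tT_2 .$$

\begin{lemma}\label{elementary}
We have $|\dot H|\le2a^{3/2}$, $|\ddot H|\le24a^{5/2}$, $\dot T_2\le T_2^2$, and
$$-1\le\frac d{dt}\frac1a\le4,\qquad 0\le\dot M\le T_2M .$$
\end{lemma}

\begin{proof}
For $w_l:=1/(\phi_i-\phi_l)$, the ODE gives
$$\dot w_l=-2w_l^3+\sum_{r\ne i,l}\frac{w_l^2w_r^2}{w_l-w_r}.$$
Symmetrization in $l,r$ yields
$$\dot H=-2T_3,\qquad\dot T_2=T_2^2-5T_4,\qquad\dot T_3=3T_2T_3-9T_5 .$$
As $|T_m|\le T_2^{m/2}$ for $m\ge2$, all claims except $\dot M\ge0$ follow.

For the remaining claim we use an infinitesimal form of the gap comparison in \cite[Lemma 2.10]{AH}. The scaling $\phi(r^2t,rx)=r\phi(t,x)$ gives
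\begin{equation}\label{euler}
Ux=\phi-2t\dot\phi .
\end{equation}
The vector $z=Ux$ solves $\dot z=Az$, so its consecutive differences solve a linear system. If a vector $y\in C_N^A$ has $y_m=y_{m+1}$, then
$$(Ay)_m-(Ay)_{m+1}=\sum_{l\ne m,m+1}(A_{ml}-A_{m+1,l})(y_l-y_m)\ge0 .$$
Hence that system has nonnegative off-diagonal coefficients, and $Ux$ stays in $C_N^A$. By (\ref{euler}), each $(\phi_i-\phi_l)^2/t$ is nonincreasing. Thus $\dot M\ge0$.
\end{proof}

For the $i$-th row of $U$ we use the notation
$$u_j:=U_{ij},\quad v_j:=\dot u_j-\frac{u_j}t,\quad \xi_j:=H+\frac{x_j-\phi_i}t,\quad K_j:=\xi_j^2+3a,\quad u_j^*:=\frac1{tK_j}.$$

\begin{lemma}\label{exact}
For all $j$,
\begin{equation}\label{ode}
0<u_j\le\frac1{t(\xi_j^2+a)},\qquad 2v_j=\frac1t-K_ju_j .
\end{equation}
Moreover, $\Lambda_i=-2\sum_j\xi_ju_j^2$, and
\begin{equation}\label{sums}
\sum_ju_j=1,\qquad\sum_jv_j=-\frac1t,\qquad\sum_j\xi_jv_j=-2\dot H .
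\end{equation}
In particular,
\begin{equation}\label{crude}
u_j\le\frac1M,\qquad|U_i|^2\le\frac1M,\qquad|\xi_j|u_j\le\frac1{2\sqrt{tM}},\qquad|\Lambda_i|\le\frac1{\sqrt{tM}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $y:=\phi_i$, $S_n:=\sum_m(y-q_m)^{-n}$, and $S:=S_2+1/t$. By (\ref{secular}), $x_j=y-tS_1$, where the $q_m$ do not depend on $x_j$. Implicit differentiation gives
$$u_j=\frac1{tS},\qquad\partial_{x_j}^2y=2u_j^2\,\frac{S_3}S .$$
Again by (\ref{secular}),
$$\frac P{Q_j}(y+\eta)=tS\eta\Bigl(1-\frac{S_3}S\eta+\frac{S_4}S\eta^2+\ldots\Bigr).$$
We compare its logarithmic derivative with
$$\frac{P'}P(y+\eta)=\frac1\eta+H-T_2\eta+\ldots,\qquad\frac{Q_j'}{Q_j}(y+\eta)=S_1-S_2\eta+\ldots$$
and find
$$\xi_j=H-S_1=-S_3/S,\qquad a=S+\xi_j^2-2S_4/S .$$
This proves the formula for $\Lambda_i$. As $S_3^2\le SS_4$, we have $\xi_j^2\le S_4/S$. Hence $a+\xi_j^2\le S$, which is the inequality in (\ref{ode}).

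By (\ref{PQ}), $u_j=Q_j(y)/P'(y)$. Both $Q_j$ and $P'$ solve the backward heat equation, and $\dot y=H$. At $y$ we have
$$Q_j''/Q_j=S_1^2-S_2,\qquad P''/P'=2H,\qquad P'''/P'=3(H^2-T_2).$$
Therefore
$$\frac{\dot u_j}{u_j}=-\frac{S_1^2-S_2}2+HS_1+\frac32(H^2-T_2)-2H^2=\frac{S_2-\xi_j^2-3T_2}2 .$$
This says $2v_j/u_j=S-K_j$, which is the equation in (\ref{ode}).

Translation invariance gives $\sum u_j=1$, and thus $\sum v_j=-1/t$. From (\ref{euler}) we get $\sum\xi_ju_j=-H$. Differentiating this with $\dot\xi_j=\dot H-\xi_j/t$ gives the last identity in (\ref{sums}).
\end{proof}

By (\ref{ode}), $u_j$ relaxes towards the Cauchy profile $u_j^*$, and $v_j$ measures the deviation. The next lemma controls $v_j$ for all initial data.

\begin{lemma}\label{fisher}
We have
$$F:=\sum_j\frac{v_j^2}{u_j}\le\frac{3a}t,\qquad|\dot U_i|\le\frac3t,\qquad|\dot\Lambda_i|\lesssim t^{-3/2}M^{1/6}.$$
\end{lemma}

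\begin{proof}
Differentiation of (\ref{ode}) gives
$$2\dot v_j=-(K_j+2/t)v_j-(2\xi_j\dot H+3\dot a+6a/t)u_j .$$
With (\ref{sums}) we obtain
$$\dot F=-\sum_j\Bigl(K_j+\frac{v_j}{u_j}+\frac3t\Bigr)\frac{v_j^2}{u_j}+4\dot H^2+\frac{3\dot a}t+\frac{6a}{t^2}.$$
By (\ref{ode}), $K_j+v_j/u_j=\frac12(K_j+\frac1{tu_j})\ge\xi_j^2$. By (\ref{sums}),
$$D:=\sum_j\frac{(\xi_jv_j+2\dot Hu_j)^2}{u_j}=\sum_j\frac{\xi_j^2v_j^2}{u_j}-4\dot H^2 .$$
This leads to the monotonicity formula
\begin{equation}\label{monotone}
\frac d{dt}\bigl(t^3F-3t^2a\bigr)\le-t^3D\le0 .
\end{equation}
For interior $x$, the matrix $U$ is smooth up to $t=0$, with $u_j=\delta_{ij}+tA(x)_{ij}+O(t^2)$ and $A(x)_{ij}>0$ for $j\ne i$. Hence $F=O(t^{-2})$, and the bracket in (\ref{monotone}) tends to $0$ for $t\to0$. Thus $F\le3a/t$ and $\int_0^ts^3D(s)\,ds\le3t^2a$. Also $\sum v_j^2\le F/M\le3/t^2$, which gives $|\dot U_i|\le3/t$.

For the last claim put $\psi:=\dot H|U_i|^2$. Then
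$$\dot\Lambda_i=-2\psi+\Lambda_i/t-4\sum_j\xi_ju_jv_j .$$
By (\ref{crude}) and $\sum|v_j|\le\sqrt F$, the last two terms are $O(t^{-3/2})$. Writing $2\dot Hu_j=(\xi_jv_j+2\dot Hu_j)-\xi_jv_j$, we get $4\dot H^2|U_i|^2\le2D/M+2F/t$. Therefore $\psi^2\lesssim D/M^2+t^{-3}$.

On $J:=[t-\frac1{10a},t]$, the time and the value of $a$ are comparable to their values at $t$, by Lemma \ref{elementary}. Hence $\int_JD\lesssim a/t$ and $\int_J\psi^2\lesssim1/(at^3)$. The bounds already proved give $|\psi(t)|\le2\sqrt a/t$, and $|\dot\psi|\le L:=C_1a^{3/2}/t$ on $J$ with an absolute constant $C_1\ge10$. So $|\psi|\ge|\psi(t)|/2$ on a subinterval of $J$ of length $|\psi(t)|/(2L)$. It follows that
$$|\psi(t)|^3\le8L\int_J\psi^2\lesssim M^{1/2}t^{-9/2}.\qedhere$$
\end{proof}

We next derive a discrete form of Biane's subordination equation \cite{B}. Put
$$\omega:=\phi_i-tH+\ii t\sqrt{3a},\qquad g(z):=\sum_j\frac1{z-x_j},$$
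$$e_j:=\frac{\sqrt t}{\omega-x_j}=-\sqrt t\,(\xi_j+\ii\sqrt{3a})\,u_j^*,\qquad\Lambda_i^*:=-2\sum_j\xi_j(u_j^*)^2=\frac2{\sqrt t}\sum_j|e_j|^2\re e_j .$$
Then $|e_j|^2=u_j^*\le1/M$. By (\ref{ode}), $u_j^*-u_j=2v_j/K_j$, and by Lemma \ref{fisher}, $\sum|v_j|\le\sqrt{3a/t}$. Hence
\begin{equation}\label{approx}
\sum_j|u_j-u_j^*|\le\frac2{\sqrt M},\qquad\bigl||e|^2-1\bigr|\le\frac2{\sqrt M},\qquad|\Lambda_i-\Lambda_i^*|\lesssim\frac1{M\sqrt t}.
\end{equation}
Since $\sum u_j=1$ and $\sum\xi_ju_j=-H$, we also have
\begin{equation}\label{subord}
|\omega+tg(\omega)-\phi_i|=t\Bigl|\sum_j(\xi_j+\ii\sqrt{3a})(u_j-u_j^*)\Bigr|\le2\sqrt t .
\end{equation}

\begin{lemma}\label{pair}
Let $i<l$, $d:=\phi_i-\phi_l$, $\underline M:=\min(M_i,M_l)$, and $\theta:=(1+d/\sqrt t)^{1/2}\underline M^{-1/4}$. Then
\begin{equation}\label{pair1}
|\nabla d|^2\lesssim\frac{\min(1,\theta)}{\underline M},\qquad|\Delta d|\lesssim\frac{\min(1,\theta)}{\sqrt{t\underline M}} .
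\end{equation}
In particular, with $n:=l-i$ and $\zeta:=\log(d^2/t)$,
\begin{equation}\label{pair2}
\frac{|\nabla d|^2}{d^2}+\frac{|\Delta d|}d\lesssim\frac1t\,n^{-1/4}e^{-|\zeta|/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega',e'$ belong to particle $l$. By partial fractions,
$$\sum_je_j\overline{e_j'}=t\,\frac{\overline{g(\omega')}-g(\omega)}{\omega-\overline{\omega'}} .$$
By (\ref{subord}), this differs from $1$ by at most $(d+4\sqrt t)/|\omega-\overline{\omega'}|\lesssim\theta^2$. With (\ref{approx}) we get $|e-e'|\lesssim\theta$. As $|e|^2,|e'|^2\le3$, the Cauchy-Schwarz inequality gives $\sum_j\bigl||e_j|^2-|e_j'|^2\bigr|\lesssim\theta$ and
$$|\Lambda_i^*-\Lambda_l^*|\lesssim t^{-1/2}\sum_j|e_j-e_j'|\,(|e_j|+|e_j'|)^2\lesssim\theta/\sqrt{t\underline M}.$$
By (\ref{approx}), the same bounds hold for $\sum_j|U_{ij}-U_{lj}|$ and $|\Lambda_i-\Lambda_l|$, respectively. Together with (\ref{crude}) this proves (\ref{pair1}).

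Each of the two particles has $n$ other particles within distance $d$. Thus $\underline M\ge1+ne^{-\zeta}$, and the left side of (\ref{pair2}) is $\lesssim t^{-1}(e^\zeta+n)^{-1/2}\min(1,\theta)$. For $\zeta\ge0$ this suffices. For $\zeta\le0$ we use $\theta\le\sqrt2\,e^{\zeta/4}$.
\end{proof}

We finally fix the end point $\phi(t,x)$ and vary the starting time. Put $T:=T_{2,i}(\phi(t,x))$. For $0<\tau\le t$ we evaluate all quantities above at $(\tau,\phi(t-\tau,x))$ instead of $(t,x)$. Then $\phi_i$ and $H$ do not depend on $\tau$, and $M=1+\tau T$. We put
$$h:=\sum_je_j^2=-\tau g'(\omega),\qquad r:=\log(\tau T),\qquad r_1:=\log(tT).$$
Integrating the bound for $\Lambda_i$ in (\ref{crude}) over $\tau$ would lose a logarithm. The following lemma avoids this loss.

\begin{lemma}\label{bias}
If $r_1>0$, then on $[0,r_1]$,
\begin{equation}\label{logistic}
\frac{dh}{dr}=h(1-h)+O(e^{-r/2}),\qquad\int_0^{r_1}\max(|\im h|,-\re h)\,dr\lesssim1 .
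\end{equation}
In all cases, $\int_0^t|\Lambda_i(\tau,\phi(t-\tau,x))|\,d\tau\lesssim\ell_i(t,x)$.
\end{lemma}

\begin{proof}
The function $g$ is the logarithmic derivative of $P$ at time $t-\tau$. Hence $\partial_\tau g=gg'+g''/2$, and
$$\tau\frac{dh}{d\tau}=h-h^2-\tau^2\Bigl((g(\omega)+\partial_\tau\omega)\,g''(\omega)+\frac12g'''(\omega)\Bigr).$$
The definition of $\omega$ gives $|\partial_\tau\omega-(\omega-\phi_i)/\tau|\le\tau^{-1/2}$. By (\ref{subord}), $|g(\omega)+\partial_\tau\omega|\le3\tau^{-1/2}$. From $|e_j|^2\le1/M$ and $|e|^2\le3$ we get
$$|g''(\omega)|\lesssim\tau^{-3/2}M^{-1/2},\qquad|g'''(\omega)|\lesssim\tau^{-2}M^{-1}.$$
This proves the differential equation.

The function $\Psi:=2|h|-|\im h|$ is absolutely continuous in $r$, with values in $[0,6]$. Almost everywhere,
$$\frac{d\Psi}{dr}=|\im h|+2(|h|-|\im h|)(1-\re h)+O(e^{-r/2}).$$
By (\ref{approx}), $1-\re h\ge-2e^{-r/2}$. If $\re h<0$, the first two terms add up to at least $|h|$. Integration gives the second part of (\ref{logistic}).

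By (\ref{crude}), the range $\tau\le\min(t,1/T)\le2\ell_i^2$ contributes $O(\ell_i)$ to the integral of $|\Lambda_i|$. Now let $r_1>0$. Since $\im h=-\tau\sqrt{3a}\,\Lambda_i^*$, (\ref{approx}) shows that the remaining range contributes at most a constant times
$$T^{-1/2}\int_0^{r_1}\bigl(|\im h|+e^{-r/2}\bigr)\,dr\lesssim T^{-1/2}\lesssim\ell_i.\qedhere$$
\end{proof}

\section{Proof of the functional central limit theorem}

In this section $p\ge2$, and the constants in $\lesssim$ may depend on $p$ and $k_0$ only. Every estimate is proved for all $p$, so that products can be handled by H\"older's inequality. Put $\eps:=k^{-1/2}\lesssim1$ and $\tilde X_s:=\eps X_{s,k}$. Then $d\tilde X_s=\eps\,dB_s+H(\tilde X_s)\,ds$. The process
$$Y_{s,t}:=\phi(t-s,\tilde X_s)\qquad(0\le s\le t)$$
leads from $Y_{0,t}=\phi(t,x)$ to $Y_{t,t}=\tilde X_t$.

For a smooth function $f$ on the open chamber let $f_\tau:=f\circ\phi(\tau,\cdot)$. The flow property gives $\partial_\tau f_\tau=H\cdot\nabla f_\tau$ on the open chamber. Hence, for $s<t$, It\^o's formula reads
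\begin{equation}\label{ito}
f(Y_{s,t})-f(Y_{0,t})=\eps\int_0^s\nabla f_{t-r}(\tilde X_r)\cdot dB_r+\frac{\eps^2}2\int_0^s\Delta f_{t-r}(\tilde X_r)\,dr .
\end{equation}
By the inequalities of Burkholder-Davis-Gundy and Minkowski, the $L^p$-norm of (\ref{ito}) is
\begin{equation}\label{bdg}
\lesssim\eps\Bigl(\int_{t-s}^t\|\nabla f_\tau(\tilde X_{t-\tau})\|_p^2\,d\tau\Bigr)^{1/2}+\eps\int_{t-s}^t\|\Delta f_\tau(\tilde X_{t-\tau})\|_p\,d\tau .
\end{equation}
For linear $f$, both formulas extend to $s=t$ by (\ref{crude}).

In the next two lemmas $t>0$ is fixed. For $l\ne i$ we write $d_s:=|Y^i_{s,t}-Y^l_{s,t}|$ and $n:=|i-l|$. For $s<t$ we put
$$M:=M_i(t-s,\tilde X_s),\qquad M^0:=M_i(t-s,\phi(s,x))=1+(t-s)\,T_{2,i}(\phi(t,x)).$$

\begin{lemma}\label{gaps}
There is $n_0=n_0(p,k_0)$ such that for $0\le s<t$,
$$\|d_s\|_p\lesssim d_0,\qquad\Bigl\|\frac1{d_s}\Bigr\|_p\lesssim\frac1{d_0}+\frac{\mathbf 1_{\{n<n_0\}}}{\sqrt{t-s}},\qquad\Bigl\|\frac M{M^0}\Bigr\|_p+\Bigl\|\frac{M^0}M\Bigr\|_p\lesssim1 .$$
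\end{lemma}

\begin{proof}
Let $q=\pm p$, $\tau=t-s$, and $\zeta_s:=\log(d_s^2/\tau)$. For $\mu>0$ let $\chi$ be the bounded function with $\chi(0)=0$ and $\chi'(\zeta)=\mu/(\mu+\cosh(\zeta/4))$. Then $0<\chi'\le1$ and $|\chi''|\le1$. Consider
$$\Phi_s:=d_s^q\,e^{-\chi(\zeta_s)} .$$
By (\ref{ito}) and (\ref{pair2}), the drift and the quadratic variation of $\log d_s$ have densities of size $O(\tau^{-1}n^{-1/4}e^{-|\zeta_s|/4})$. The drift density of $\Phi_s$ is therefore at most
$$\frac{\Phi_s}\tau\Bigl(-\chi'(\zeta_s)+\Theta\,n^{-1/4}e^{-|\zeta_s|/4}\Bigr),$$
where $\Theta=\Theta(p,k_0)\ge1$ does not depend on $\mu$.

Take $\mu:=2\Theta$. Then $\chi'(\zeta)\ge\min(1/2,\Theta e^{-|\zeta|/4})$, and $\Phi_s$ is comparable to $d_s^q$. If $n\ge n_0:=(2\Theta)^4$, the drift is nonpositive, and so $\mathbb Ed_s^q\lesssim d_0^q$. For arbitrary $n$, the drift is nonpositive when $|\zeta_s|\ge L:=4\log(2\Theta)$, and it is $\lesssim\tau^{q/2-1}$ otherwise. Let $\rho$ be the first time with $|\zeta_\rho|\le L$. Localization and Fatou's lemma give
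$$\mathbb E\Phi_{s\wedge\rho}\le\Phi_0,\qquad\mathbb E\Phi_s\le\Phi_0+C\,\mathbb E\int_{s\wedge\rho}^s(t-r)^{q/2-1}\,dr .$$
For $q=-p$ the integral is $\lesssim\tau^{-p/2}$. For $q=p$ it is $\lesssim(t-\rho)^{p/2}\mathbf 1_{\{\rho\le s\}}\lesssim\Phi_{s\wedge\rho}$. This proves the first two claims.

The bound for $M/M^0$ follows from the second claim by summation over $l$. Finally, $M/M^0$ is a deterministic convex combination of $1$ and the ratios $(d_0/d_s)^2$, $l\ne i$. By Jensen's inequality, $M^0/M$ is at most the same combination of the reciprocals, and the first claim applies.
\end{proof}

\begin{lemma}\label{observables}
Let $0\le s\le t$ and $\sigma:=t-s$. If $0<b\le\min(T_{2,i},T_{2,l})(\phi(t,x))$, then
\begin{equation}\label{obs1}
\|d_s-d_0\|_p\lesssim\eps\,b^{-1/2}\log(2+bd_0^2).
\end{equation}
Moreover,
\begin{equation}\label{obs2}
\|d_s/d_0-1\|_p\lesssim\eps\,n^{-1/4}(1+\sigma/d_0^2)^{-1/8},
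\end{equation}
and for $s<t$,
\begin{equation}\label{obs3}
\|M-M^0\|_p\lesssim\eps\,(M^0)^{7/8},\qquad\|H_i(Y_{s,t})-H_i(Y_{0,t})\|_p\lesssim\eps\,\sigma^{-1/2}(M^0)^{1/6}.
\end{equation}
\end{lemma}

\begin{proof}
Take $f(y)=y_i-y_l$. Let $w(\tau):=1$ for $\tau\le d_0^2$, and $w(\tau):=(1+b\tau)^{-1/4}$ otherwise. By (\ref{pair1}) and Lemma \ref{gaps},
$$\|\nabla f_\tau(\tilde X_{t-\tau})\|_p^2\lesssim\frac{w(\tau)}{1+b\tau},\qquad\|\Delta f_\tau(\tilde X_{t-\tau})\|_p\lesssim\frac{w(\tau)}{\sqrt{\tau(1+b\tau)}} .$$
Now (\ref{bdg}) gives (\ref{obs1}). The choice $b=n/d_0^2$ is always admissible, and it gives (\ref{obs2}) for $\sigma\le d_0^2$. For $\sigma>d_0^2$, the integrals in (\ref{bdg}) start at $\sigma$ and give $\|d_s-d_0\|_p\lesssim\eps\,b^{-1/2}(b\sigma)^{-1/8}$ for this $b$. This completes (\ref{obs2}).

Put $z_l:=\sigma/d_0^2$, so that $M^0=1+\sum_lz_l$. By (\ref{obs2}) and Lemma \ref{gaps}, with a larger $n_0$,
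$$\Bigl\|\frac\sigma{d_s^2}-\frac\sigma{d_0^2}\Bigr\|_p=\Bigl\|\Bigl(\frac{d_s}{d_0}-1\Bigr)\Bigl(\frac\sigma{d_s^2}+\frac\sigma{d_sd_0}\Bigr)\Bigr\|_p\lesssim\eps\bigl(n^{-1/4}z_l^{7/8}+\mathbf 1_{\{n<n_0\}}\bigr).$$
We sum over $l$ and use H\"older's inequality with exponents $8$ and $8/7$. As $\sum n^{-2}<\infty$, the first part of (\ref{obs3}) follows.

For the second part take $f=H_i$. Then $\nabla f_\tau=\dot U_i$ and $\Delta f_\tau=\dot\Lambda_i$. By Lemmas \ref{fisher} and \ref{gaps}, the two integrands in (\ref{bdg}) are $\lesssim\tau^{-2}$ and $\lesssim\tau^{-3/2}(M^0\tau/\sigma)^{1/6}$. Integration over $\tau\ge\sigma$ finishes the proof.
\end{proof}

The next proposition shows that the noise changes the Jacobian only slightly. The point is that both exponents of $M^0$ are larger than $1/2$ in absolute value.

\begin{proposition}\label{stability}
Let $s\ge0$, $\tau>0$, $x^0:=\phi(s,x)$, and $M^0:=M_i(\tau,x^0)$. Then
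\begin{align*}
\|U_i(\tau,\tilde X_s)-U_i(\tau,x^0)\|_p&\lesssim\eps\,(M^0)^{-17/32},\\
\|\Lambda_i(\tau,\tilde X_s)-\Lambda_i(\tau,x^0)\|_p&\lesssim\eps\,\tau^{-1/2}(M^0)^{-9/16}.
\end{align*}
\end{proposition}

\begin{proof}
We may assume $s>0$. For $0<\sigma\le\tau$ we evaluate the quantities of Section 3 at $(\sigma,\tilde X_s)$. A superscript $0$ indicates evaluation at $(\sigma,x^0)$. We write $m:=M_i(\sigma,x^0)$, which is nondecreasing in $\sigma$, and $n_j:=1+|i-j|$.

\emph{Step 1: the starting points.} We claim that
\begin{equation}\label{start}
\|(\tilde X^j_s-\tilde X^i_s)-(x_j^0-x_i^0)\|_p\lesssim\eps\,\sigma\sqrt{K_j^0}\,\min\bigl(m^{-1/3},\,m\,n_j^{-1/4}\bigr).
\end{equation}
Let $j\ne i$. We have $\sigma\xi_i^0=\int_0^\sigma r\dot H^0(r)\,dr$, and Lemma \ref{elementary} gives $|\dot H^0(r)|\le2(m/r)^{3/2}$. Thus $|\xi_i^0|\le4m\sqrt{a^0}$ and
$$d:=|x_j^0-x_i^0|=\sigma|\xi_j^0-\xi_i^0|\le5m\sigma\sqrt{K_j^0}.$$
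So (\ref{obs2}) with $t=s$ gives the second bound in (\ref{start}). For $m\le2$ this implies the first one.

Let $m>2$. For real $\xi,\xi'$ and $a>0$ we have $a(\xi-\xi')^2\le(\xi^2+a)(\xi'^2+a)$. With (\ref{ode}) and $u_j^0\le1/2$ we obtain
$$T_{2,j}(x^0)=\sum_{l\ne j}\frac1{\sigma^2(\xi_j^0-\xi_l^0)^2}\ge\frac{a^0}{\sigma K_j^0}\sum_{l\ne j}u_l^0\ge\frac{a^0}{2\sigma K_j^0}=:b .$$
The inequality $\dot T_2\le T_2^2$ gives $1/T_{2,i}(x^0)\le\sigma/(m-1)+\sigma\le2\sigma$. Hence $T_{2,i}(x^0)\ge b$ as well. Now $b^{-1/2}=\sigma(2K_j^0/m)^{1/2}$ and $bd^2\le13m^3$. Therefore (\ref{obs1}) with $t=s$ gives the first bound in (\ref{start}).

\emph{Step 2: the coefficients of the ODE.} Put
$$Z_j:=\Bigl(|\xi_j-\xi_j^0|+\bigl|\sqrt{3a}-\sqrt{3a^0}\bigr|\Bigr)\Big/\sqrt{K_j^0},$$
so that $|(K_j/K_j^0)^{1/2}-1|\le Z_j$. We have
$$\xi_j=H(\sigma)-\frac1\sigma\int_0^\sigma H(r)\,dr+\frac{\tilde X^j_s-\tilde X^i_s}\sigma,$$
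and the analogous formula for $\xi_j^0$. By (\ref{obs3}) with $t=s+r$ for $r\le\sigma$, the first two terms contribute $O(\eps\sigma^{-1/2}m^{1/6})=O(\eps\sqrt{a^0}\,m^{-1/3})$ to $\|\xi_j-\xi_j^0\|_p$. Also by (\ref{obs3}), $\|\sqrt a-\sqrt{a^0}\|_p\lesssim\eps\sqrt{a^0}\,m^{-1/8}$. With (\ref{start}) we get
\begin{equation}\label{Z}
\|Z_j\|_p\lesssim\eps\Bigl(m^{-1/8}(a^0/K_j^0)^{1/2}+\min\bigl(m^{-1/3},m\,n_j^{-1/4}\bigr)\Bigr)\lesssim\eps\,m^{-1/8}.
\end{equation}

If $Z_j\le1/2$, then $u_j\le3/(\sigma K_j)\le12/(\sigma K_j^0)$ by (\ref{ode}). Otherwise $u_j\le1\le(2Z_j)^{35}$. The $35$-th power of the minimum in (\ref{Z}) is at most $m^{-27/3}\cdot m^8n_j^{-2}$, and $a^0/m=1/\sigma$. Hence
\begin{equation}\label{u-moment}
\|u_j\|_p\lesssim\pi_j:=\frac1{\sigma K_j^0}+\frac1{m\,n_j^2}.
\end{equation}
By (\ref{approx}), $\sum_j\pi_j\lesssim1$. As $|K_j-K_j^0|\le K_j^0Z_j(2+Z_j)$, we also obtain
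\begin{equation}\label{forcing}
\|(K_j-K_j^0)u_j\|_p\lesssim\eps\,m^{-1/8}K_j^0\pi_j .
\end{equation}

\emph{Step 3: the Jacobian.} Let
$$G_j(\sigma):=\exp\Bigl(-\int_\sigma^\tau\Bigl(\frac{K_j^0(r)}2-\frac1r\Bigr)dr\Bigr),\qquad w_j(\sigma):=u_j^0+\frac1{m\,n_j^2}.$$
The integrand is at least $a^0(r)/2\ge1/(2r)$, so $G_j(0+)=0$. We also have $w_j\le2/m$ and $\sum_jw_j\le4$. By (\ref{ode}) and $\dot m/m\le a^0-1/\sigma$,
$$\partial_\sigma\bigl(G_j(u_j-u_j^0)\bigr)=-\frac12G_j(K_j-K_j^0)u_j,$$
$$\partial_\sigma(G_ju_j^0)=\frac{G_j}{2\sigma},\qquad\partial_\sigma\frac{G_j}m\ge\Bigl(\frac{K_j^0}2-a^0\Bigr)\frac{G_j}m\ge\frac{K_j^0G_j}{6m}.$$
Thus $G_jK_j^0\pi_j\le6\,\partial_\sigma(G_jw_j)$, and (\ref{forcing}) gives
\begin{equation}\label{duhamel}
\eta_j:=\|u_j(\tau)-u_j^0(\tau)\|_p\lesssim\eps\int_0^\tau m^{-1/8}\,\partial_\sigma(G_jw_j)\,d\sigma .
\end{equation}
In particular, $\eta_j\lesssim\eps\,w_j(\tau)\lesssim\eps/M^0$.

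We now split the integral at $\sigma_1:=\tau(1-\frac12(M^0)^{-1/2})$. By Lemma \ref{elementary}, $1/a^0(\sigma)\le\tau/M^0+\tau-\sigma$. It follows that $m\ge\sqrt{M^0}/3$ on $[\sigma_1,\tau]$, and that
$$G_j(\sigma_1)\le\exp\Bigl(-\frac12\int_{\sigma_1}^\tau a^0\Bigr)\le\Bigl(1+\frac12\sqrt{M^0}\Bigr)^{-1/2}.$$
Hence (\ref{duhamel}) yields
$$\sum_j\eta_j\lesssim\eps\sum_j\Bigl((M^0)^{-1/16}w_j(\tau)+(M^0)^{-1/4}w_j(\sigma_1)\Bigr)\lesssim\eps\,(M^0)^{-1/16}.$$
Therefore $\|U_i-U_i^0\|_p^2\le\sum_j\eta_j^2\lesssim\eps^2(M^0)^{-17/16}$.

\emph{Step 4: the Laplacian.} At $\sigma=\tau$ we write
$$\xi_ju_j^2-\xi_j^0(u_j^0)^2=(u_j-u_j^0)(\xi_ju_j+\xi_j^0u_j^0)+(\xi_j-\xi_j^0)u_j^0u_j .$$
By (\ref{crude}) and Lemma \ref{gaps}, $\|\xi_ju_j+\xi_j^0u_j^0\|_p\lesssim(\tau M^0)^{-1/2}$. By (\ref{ode}), $|\xi_j-\xi_j^0|u_j^0\lesssim Z_j(\tau M^0)^{-1/2}$. We sum over $j$, using Step 3 for the first product, and (\ref{Z}) and (\ref{u-moment}) for the second. This gives $\|\Lambda_i-\Lambda_i^0\|_p\lesssim\eps\,(\tau M^0)^{-1/2}(M^0)^{-1/16}$.
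\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $R_t:=X^i_{t,k}-\sqrt k\,\phi_i(t,x)-W^i_t$ and
$$\delta_{i,s}(\tau):=U_i(\tau,\tilde X_s)-U_i(\tau,\phi(s,x)).$$
By (\ref{W}) and (\ref{ito}),
\begin{equation}\label{R}
R_t=\int_0^t\delta_{i,s}(t-s)\cdot dB_s+\frac\eps2\int_0^t\Lambda_i(t-s,\tilde X_s)\,ds .
\end{equation}
Let $T:=T_{2,i}(\phi(t,x))$ and $\ell:=\ell_i(t,x)$, and recall that $\min(t,1/T)\le2\ell^2$. Proposition \ref{stability} and Lemma \ref{bias} give
\begin{equation}\label{pointwise}
\|R_t\|_p\lesssim\eps\Bigl(\int_0^t\frac{d\tau}{(1+\tau T)^{17/16}}\Bigr)^{1/2}+\eps\ell+\eps^2\int_0^t\frac{d\tau}{\sqrt\tau\,(1+\tau T)^{9/16}}\lesssim\eps\ell .
\end{equation}
This is the case $I=\{t\}$.

For general $I$ we show that for all $t\ge0$ and $r>0$, with $\ell_i(0,x):=0$,
\begin{equation}\label{holder}
\|R_{t+r}-R_t\|_p\lesssim\eps\,(\ell^2+r)^{9/20}\,r^{1/20}.
\end{equation}
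For $r\ge\ell^2/10$ this follows from (\ref{pointwise}), since $\ell_i^2$ is $4$-Lipschitz in time. Let $r<\ell^2/10$. By Brownian scaling we may assume $\ell=1$. If $s\ge0$ and $s+\sigma\in[t,t+r]$, then $M^0=M_i(\sigma,\phi(s,x))$ is comparable to $1+\sigma$ by Lemma \ref{elementary}.

In the notation of the last proof, the equation $\dot U=AU$ gives
$$\partial_\sigma\delta_{i,s}=\sum_{l\ne i}(A_{il}-A^0_{il})(U_l-U_i)+\sum_{l\ne i}A^0_{il}(\delta_{l,s}-\delta_{i,s}).$$
The proof of (\ref{obs3}) shows that $\sum_{l\ne i}\|A_{il}-A^0_{il}\|_p\lesssim\eps M^0/\sigma$. Also $|U_l|\le1$ and $\|\delta_{l,s}\|_p\lesssim\eps$ for all $l$. Hence $\|\partial_\sigma\delta_{i,s}\|_p\lesssim\eps(1+1/\sigma)$. For $\tau=t-s>0$ we take a weighted geometric mean of the resulting increment bound and the bound of Proposition \ref{stability}:
$$\|\delta_{i,s}(\tau+r)-\delta_{i,s}(\tau)\|_p^2\lesssim\eps^2(1+\tau)^{-\frac{17}{16}\cdot\frac{19}{20}}\bigl(r(1+1/\tau)\bigr)^{1/10}.$$
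The integral over $\tau>0$ is $O(\eps^2r^{1/10})$, because $17\cdot19>16\cdot20$.

By (\ref{crude}) and Lemmas \ref{fisher} and \ref{gaps},
$$\|\Lambda_i(\tau+r,\tilde X_s)-\Lambda_i(\tau,\tilde X_s)\|_p\lesssim\min\bigl(\tau^{-1/2},\ r\tau^{-3/2}(1+\tau)^{1/6}\bigr),$$
and the integral of this is $O(\sqrt r)$. Finally, the range $s\in[t,t+r]$ in formula (\ref{R}) for $R_{t+r}$ contributes $O(\eps\sqrt r)$. This proves (\ref{holder}).

On $I$ we have $\ell_i(\cdot,x)^2\le\ell_i(t,x)^2+4|I|$. For $p>20$, Kolmogorov's criterion in its moment form and (\ref{holder}) give a continuous version of $R$, and hence of $W^i$, with
$$\Bigl\|\sup_{s\in I}|R_s-R_t|\Bigr\|_p\lesssim\eps\bigl(\ell_i(t,x)+\sqrt{|I|}\bigr).$$
Together with (\ref{pointwise}), this proves the theorem for $p>20$, and thus for all $p\ge1$.
\end{proof}

\section{The covariance matrices}

The covariance of $W_t$ can be read off from $t$ and the polynomial $P$ with zeros $\phi_i=\phi_i(t,x)$.

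\begin{theorem}\label{cov}
Let $x\in C_N^A$ and $t>0$. For indices $i,l$ put $c:=(\phi_i+\phi_l)/2$ and $\rho:=|\phi_i-\phi_l|/2$. Then
$$\Sigma_t^{il}=-\frac1{P'(\phi_i)P'(\phi_l)}\int_0^\infty e^{-v/t}\,P\bigl(c+\sqrt{\rho^2+v}\bigr)P\bigl(c-\sqrt{\rho^2+v}\bigr)\,\frac{dv}v .$$
In particular,
$$\Sigma_t^{ii}=\int_0^\infty e^{-v/t}\prod_{l\ne i}\Bigl(1-\frac v{(\phi_i-\phi_l)^2}\Bigr)\,dv .$$
Moreover, $M_i=t/\ell_i^2\le N$ and $\ell_i^2/14\le\Sigma_t^{ii}\le\ell_i^2(1+\log M_i)$.
\end{theorem}

\begin{proof}
For $0<\tau\le t$ we form the polynomials $Q_j$ for the time $\tau$ and the starting point $\phi(t-\tau,x)$. The corresponding polynomial $P$ does not depend on $\tau$. Put
$$\Pi(\eta):=P(c+\eta)P(c-\eta),\qquad\mathcal Q_\tau(\eta):=\sum_jQ_j(c+\eta)Q_j(c-\eta).$$
By (\ref{PQ}), $\tau\mathcal Q_\tau'=2\eta\mathcal Q_\tau+\Pi'$. We multiply by $e^{-\eta^2/\tau}$, integrate over $[\rho,\infty[$, and integrate by parts using $\Pi(\rho)=0$. This gives
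$$\mathcal Q_\tau(\rho)=-\frac1{\tau^2}\int_0^\infty e^{-v/\tau}\,\Pi\bigl(\sqrt{\rho^2+v}\bigr)\,dv .$$
As $U_{ij}=Q_j(\phi_i)/P'(\phi_i)$, the It\^o isometry yields $P'(\phi_i)P'(\phi_l)\Sigma_t^{il}=\int_0^t\mathcal Q_\tau(\rho)\,d\tau$. The formulas now follow from $\int_0^t\tau^{-2}e^{-v/\tau}d\tau=e^{-v/t}/v$. Fubini's theorem applies because $\Pi(\sqrt{\rho^2+v})$ is a polynomial in $v$ that vanishes at $0$.

By (\ref{crude}), $1=\sum_ju_j\le N/M_i$. With $T=T_{2,i}(\phi(t,x))$, it also gives
$$\Sigma_t^{ii}\le\int_0^t\frac{d\tau}{1+\tau T}=\ell_i^2\,\frac{M_i\log M_i}{M_i-1}\le\ell_i^2(1+\log M_i).$$
On $[t-\ell_i^2/10,t]$ we have $T_2\le5/(3\ell_i^2)$ by Lemma \ref{elementary}. Since $\dot U_{ii}\ge-T_2U_{ii}$, we get $U_{ii}(\tau,\phi(t-\tau,x))\ge e^{-1/6}$ for $\tau\le\ell_i^2/10$. Hence $\Sigma_t^{ii}\ge e^{-1/3}\ell_i^2/10\ge\ell_i^2/14$.
\end{proof}

By Theorem \ref{main}, a particle is asymptotically normal whenever $k\ge k_0$ and $k\Sigma_t^{ii}/\ell_i^2\to\infty$. In the bulk this happens for fixed $k$. The following condition asks that the starting configuration has density at least of order $1/\ell_i$ in one interval whose length is of order $t/\ell_i$.

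\begin{theorem}\label{bulk}
Let $0<\delta\le1$, $x\in C_N^A$, and $t>0$. Assume that
\begin{equation}\label{bulk-cond}
\#\Bigl\{j:\ |x_j-\phi_i+tH_i(\phi)|\le\frac t{\delta\,\ell_i}\Bigr\}\ge\delta M_i,
\end{equation}
where all quantities are taken at $(t,x)$. Then
$$\Bigl|\frac{\Sigma_t^{ii}}{\ell_i^2}-\frac16\log M_i\Bigr|\le C(\delta).$$
If in addition $M_i\ge2$ and $k\ge k_0>0$, then for $1\le p<\infty$ the law of
$$\frac{\sqrt6\,\bigl(X^i_{t,k}-\sqrt k\,\phi_i\bigr)}{\ell_i\sqrt{\log M_i}}$$
is within $C(p,k_0,\delta)/\sqrt{\log M_i}$ of the standard normal law in the $p$-Wasserstein distance.
\end{theorem}

\begin{proof}
The second claim follows from the first one and Theorem \ref{main}. For the first claim, Theorem \ref{cov} allows us to assume that $M_i$ exceeds a constant depending on $\delta$.

We use the notation of Lemma \ref{bias}. For each $\tau$,
\begin{equation}\label{reh}
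|e|^2-\re h=2\sum_j(\im e_j)^2=6M\sum_j(u_j^*)^2 .
\end{equation}
By (\ref{approx}), this gives $|U_i|^2=(1-\re h)/(6M)+O(M^{-3/2})$. Integration over $\tau$ yields
$$\Sigma_t^{ii}=\frac1{6T}\Bigl(r_1-\int_0^{r_1}\re h\,dr+O(1)\Bigr).$$
Here $r_1=\log(M_i-1)$ and $1/T=\ell_i^2M_i/(M_i-1)$. So it remains to bound the integral.

At $\tau=t$, condition (\ref{bulk-cond}) shows that (\ref{reh}) is at least $6\delta(3+\delta^{-2})^{-2}$. Hence $|1-h(r_1)|\ge c(\delta)>0$. By (\ref{logistic}), almost everywhere,
$$\frac d{dr}|1-h|=-|1-h|\re h+O(e^{-r/2}),$$
and the negative part of $\re h$ has a bounded integral. Gronwall's lemma gives $|1-h(r_1)|\lesssim|1-h(r)|+e^{-r/2}$ for $0\le r\le r_1$. Thus $c'(\delta)\le|1-h|\le4$ on $[r_0(\delta),r_1]$ for suitable $c'(\delta)>0$ and $r_0(\delta)$. On this interval, $\re h=-\frac d{dr}\log|1-h|+O_\delta(e^{-r/2})$. Therefore $|\int_0^{r_1}\re h\,dr|\le C(\delta)$.
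\end{proof}

\begin{remark}
For $x=0$ we have $u_j=1/N$ and $\xi_j=-\phi_i/(2t)$. Then (\ref{ode}) gives $3M_i=N+2-\phi_i^2/(4t)$. If $\phi_i^2\le4(1-\eta)Nt$ with $0<\eta\le1$, then $M_i\ge\eta N/3$, and (\ref{bulk-cond}) holds with $\delta=\sqrt{\eta/3}$. In this case Theorem \ref{bulk} is a quantitative form of the one-particle central limit theorem of \cite{G, BMP} for $\beta$-Hermite ensembles, centered at the Hermite zeros.
\end{remark}

\section{Bessel processes with an Ornstein-Uhlenbeck drift}

As in \cite[Section 6]{VW}, a linear drift can be added by a space-time transformation. For $\lambda\ne0$ let
$$dX^\lambda_{t,k}=dB_t+\bigl(kH(X^\lambda_{t,k})-\lambda X^\lambda_{t,k}\bigr)dt,\qquad X^\lambda_{0,k}=\sqrt k\,x .$$
Put $\vartheta(t):=(e^{2\lambda t}-1)/(2\lambda)$. Then $X^\lambda_{t,k}=e^{-\lambda t}X_{\vartheta(t),k}$, where $X$ solves (\ref{SDE}) with the Brownian motion $\hat B_{\vartheta(t)}:=\int_0^te^{\lambda s}dB_s$. We form $W$ with $\hat B$ and set
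$$\phi^\lambda(t,x):=e^{-\lambda t}\phi(\vartheta(t),x),\qquad W^\lambda_t:=e^{-\lambda t}W_{\vartheta(t)} .$$
Multiplying (\ref{intro-main}) at time $\vartheta(t)$ by $e^{-\lambda t}$, we obtain a bound whose constant depends neither on $t$ nor on $\lambda$.

\begin{corollary}
For $1\le p<\infty$, $k\ge k_0>0$, $\lambda\ne0$, $t>0$, $x\in C_N^A$, and all $N\ge2$ and $i$,
$$\bigl\|X^{\lambda,i}_{t,k}-\sqrt k\,\phi^\lambda_i(t,x)-W^{\lambda,i}_t\bigr\|_p\le\frac{C(p,k_0)}{\sqrt k}\min_{l\ne i}|\phi_i^\lambda(t,x)-\phi_l^\lambda(t,x)| .$$
\end{corollary}

\end{document}
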